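# Which designs justify the approximate cross-validation formula for well-specified Bayesian linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima, Obuchi and Uemura proposed a formula that estimates the leave-one-out error of Bayesian linear regression from a single fit. We determine its range of validity when it is given the exact posterior mean and covariance. The prior and the Gaussian noise are correctly specified. The inputs are i.i.d. in $\mathbb R^N$, with covariance $O(1/N)$ and a bounded fourth moment of the norm.

Call the design incoherent if $N\Pr(|x^\top x'|>\varepsilon)\to0$ for independent inputs $x,x'$ and every $\varepsilon>0$. For such designs the formula, with truncated squared residuals, is asymptotically exact for every prior with second moment $O(N)$, at all but $o(N)$ sample sizes up to any multiple of $N$. For every other design it fails for some prior along a subsequence. So does every fixed continuous rule that predicts a leave-one-out residual from the response and finitely many posterior moments of the fitted value. At small enough noise, the formula can fail even for the Bernoulli–Gaussian prior and a well-conditioned design with uniformly small entries.

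## I. Introduction

Let a data set $D^M=\{(x_\mu,y_\mu)\}_{\mu=1}^M$ be generated by
$$y_\mu=x_\mu^\top w+\beta^{-1/2}g_\mu ,\tag{1}$$
where the inputs $x_\mu\in\mathbb R^N$ are i.i.d., $w$ is drawn from a prior $\pi$, and the $g_\mu$ are standard normal, all independently. The posterior is formed with the same $\pi$ and $\beta$. Write $m$ and $C$ for its mean and covariance, and $m^{\setminus\mu}$ for the posterior mean without the $\mu$-th datum. The leave-one-out (LOO) residuals and the LOO error are
$$r_\mu=y_\mu-x_\mu^\top m^{\setminus\mu},\qquad \epsilon_{\rm LOO}=\frac1{2M}\sum_\mu r_\mu^2 .$$

To avoid $M$ refits, Kabashima, Obuchi and Uemura [1] approximate $r_\mu$ using the minimizer and the inverse Hessian of an expectation consistent (EC) free energy. That function approximates the Gibbs free energy, whose minimizer is $m$ and whose inverse Hessian at $m$ is $C$. If the error of the EC step is removed entirely, their formula becomes
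$$\hat r_\mu=\frac{y_\mu-x_\mu^\top m}{1-\beta x_\mu^\top Cx_\mu},\qquad \hat\epsilon=\frac1{2M}\sum_\mu\hat r_\mu^2 .\tag{2}$$
This is the version studied here. Since the denominator can come close to zero, we also use $\hat\epsilon^{\,L}$ and $\epsilon^L_{\rm LOO}$, in which each squared residual is replaced by its minimum with $L$.

The derivation in [1] treats the effect of one datum on each coordinate as a small perturbation. It was tested on an i.i.d. Gaussian matrix and then applied to supernova spectra. Two questions remain. Which input distributions justify (2) when the prior is singular or otherwise far from Gaussian? Where it fails, can higher-order terms repair it?

This paper answers both questions for model (1), under the moment conditions (4) below. What matters is whether a typical input has a non-negligible inner product with some other input.

- If it does not, the truncated formula works at most sample sizes for every prior with second moment $O(N)$. No independence or convexity is required of the prior.
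- If it does, some prior defeats the formula along a subsequence, and no fixed continuous correction using finitely many posterior moments of $x_\mu^\top w$ recovers the residuals for all priors.

We also construct a low-noise counterexample with small input entries for the Bernoulli–Gaussian prior of [1].

## II. Related work

The use of Gaussian cavity distributions for LOO estimates goes back to Opper and Winther [2]; see also [3]. For penalized estimators with $M\asymp N$, approximate LOO was justified for smooth convex penalties in [4]. Recent results cover blockwise nonsmooth penalties [5] and general strongly convex penalties [6], both for Gaussian inputs. Failures for LASSO-type penalties appear in [7].

For posterior distributions, the closest result is due to Reeves and Pfister [8]. For i.i.d. Gaussian matrices and i.i.d. priors, they show that the predictive distribution is nearly Gaussian on average over the sample size. We borrow their use of monotone information increments. Their Gaussian approximation, like that of [9], relies on the projection direction being Gaussian. Our aim is to identify exactly the input distributions for which the conclusion holds for all priors.

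Several of our tools have precedents. Decompositions of a measure into concentrated components at small entropy cost appear in [10], [11]. The convex envelope in Lemma 1 comes from [12], and its relation to maximal correlation is described in [13]. Appell polynomials, used in Lemma 2, are connected with Poincaré constants in [14].

## III. Validity of the cross-validation formula

### A. Cavity distribution

Let $\lambda_\mu$ be the conditional law of $z_\mu=x_\mu^\top w$ given $x_\mu$ and the other $M-1$ data. For a law $\lambda$ on $\mathbb R$, let $p_\lambda$ be the density of $\lambda*\mathcal N(0,\beta^{-1})$, and put $\ell_\lambda=\ln p_\lambda$. Given $x_\mu$ and the other data, $y_\mu$ has density $p_{\lambda_\mu}$.

Under the full posterior, denoted by $\langle\cdot\rangle$, the law of $z_\mu$ is proportional to $e^{-\beta(y_\mu-z)^2/2}\lambda_\mu(dz)$. Differentiating $\ell_{\lambda_\mu}$ at $y_\mu$ gives $\ell'=-\beta(y_\mu-x_\mu^\top m)$ and $\ell''=-\beta(1-\beta x_\mu^\top Cx_\mu)$. Hence
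$$r_\mu=y_\mu-\operatorname{mean}(\lambda_\mu),\qquad \hat r_\mu=\frac{\ell_{\lambda_\mu}'(y_\mu)}{\ell_{\lambda_\mu}''(y_\mu)} .\tag{3}$$

Two elementary facts will be used throughout.

1. The function $\ell_\lambda$ is real analytic and tends to $-\infty$ at $\pm\infty$. The zeros of $\ell_\lambda''$ are therefore isolated, and (2) is almost surely defined.
2. If $\lambda^{(j)}\to\lambda$ weakly, then $p_{\lambda^{(j)}}\to p_\lambda$ in $L^1$ and, with all derivatives, locally uniformly. This follows from Scheffé's lemma and the boundedness of all derivatives of the Gaussian kernel.

Let $d_{\rm BL}$ be the distance between laws defined by 1-Lipschitz test functions bounded by 1. We measure non-Gaussianity by
$$\Gamma(\lambda)=\inf\{d_{\rm BL}(p_\lambda,\mathcal N(a,v)):a\in\mathbb R,\ v\ge0\}.$$
This functional is bounded, translation invariant and weakly continuous, and $|\Gamma(\lambda)-\Gamma(\lambda')|\le\|p_\lambda-p_{\lambda'}\|_1$. By characteristic functions, it vanishes exactly when $\lambda$ is Gaussian, point masses included.

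### B. Main results

A *design* is a sequence of input laws, one for each $N$, such that
$$\mathbb E\,xx^\top\preceq \frac BN I,\qquad \mathbb E|x|^4\le B^2\tag{4}$$
for a constant $B$. In particular, $N\mathbb E(x^\top x')^2\le B^2$ for independent inputs $x,x'$. The design is *incoherent* if
$$N\Pr(|x^\top x'|>\varepsilon)\to0\quad\text{for every }\varepsilon>0 .\tag{5}$$

A sufficient condition is $\sup_{|u|=1}\mathbb E(x^\top u)^4=o(1/N)$. It covers centered Gaussian inputs satisfying (4) and normalized tensor products of two independent standard Gaussian vectors. Uniformly random unit vectors with $k$ nonzero entries $\pm k^{-1/2}$ are incoherent exactly when $k\to\infty$.

In all statements, $\beta$ is fixed as $N\to\infty$.

**Theorem 1.** *Let the design be incoherent, let $A,K>0$, and let $M$ be uniform on $\{1,\dots,\lceil AN\rceil\}$, independently of everything else. Then*
$$\sup_{\pi:\ \mathbb E|w|^2\le KN}\mathbb E\Big[\Gamma(\lambda_1)+\min\{1,|\hat r_1-r_1|\}\Big]\to0 .\tag{6}$$
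*Consequently, for each sequence of such priors there are sets of $o(N)$ sample sizes outside which $\mathbb E|\hat\epsilon^{\,L}-\epsilon^L_{\rm LOO}|\to0$, uniformly over $M\le AN$, for every fixed $L$.*

If $(x^\top w)^2$ is uniformly integrable, then so is $r_1^2$. In that case $\hat\epsilon^{\,L}$ also estimates the untruncated $\epsilon_{\rm LOO}$ when $L\to\infty$ after $N\to\infty$.

**Theorem 2.** *Suppose that the design is not incoherent. Let $1\le M\le AN$ be deterministic, or random and independent of everything else. For each of the following statements there are a subsequence of $N$, a constant $c>0$ and priors with $\mathbb E|w|^2=O(N)$ for which it holds.*

*(a) $\mathbb E\,\hat\epsilon^{\,L}\ge c\sqrt L$ for all $L\ge1$, whereas $\mathbb E\,\epsilon_{\rm LOO}=O(1)$.*

*(b) For any prescribed $k\ge2$ and continuous $F:\mathbb R^{k+1}\to\mathbb R$,*
$$\Pr\Big(\big|F(y_1,\langle z_1\rangle,\dots,\langle z_1^k\rangle)-r_1\big|\ge c\Big)\ge c .$$
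*It suffices that $F$ be measurable, and continuous where $\langle z_1^2\rangle-\langle z_1\rangle^2<\beta^{-1}$.*

Part (b) includes (2). Thus **(6) holds for all $A$ and $K$ if and only if the design is incoherent.**

The priors in Theorem 2 are adapted to the design. The next result keeps the prior of the synthetic experiment in [1], with the slab variance scaled to one.

**Theorem 3.** *Let $\alpha>0$, $0<\rho<1$ and $M=\lfloor\alpha N\rfloor$, and let the $w_i$ be i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. There is a design for which*

- *all inputs are unit vectors;*
- *the eigenvalues of $N\mathbb E\,xx^\top$ are bounded above and away from zero;*
- *$\max_{i,\mu}|x_{i\mu}|=O(\sqrt{\ln N/N})$ with probability tending to one;*

*and the following holds. For every sufficiently large fixed $\beta$ there is $c>0$ such that, for all large $N$ and all $L\ge1$,*
$$\mathbb E\,\hat\epsilon^{\,L}\ge c\sqrt L,\qquad \mathbb E\,\epsilon_{\rm LOO}\le(\rho+\beta^{-1})/2 .$$

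The rest of this section proves Theorem 1. We split the posterior into components whose cumulant tensors have squared norm $O(N)$. Incoherence makes the projections of each component Gaussian. We then show that, at most sample sizes, knowing the component barely changes the prediction.

### C. Decomposition of the posterior

Fix $\delta>0$ and put $Y=w+\delta^{-1/2}Z$, where $Z\sim\mathcal N(0,I)$ is independent of $w$. Call a finitely supported law of $w$ *$\delta$-regular* if
$$\operatorname{Var}f(w)\le2\,\mathbb E\big(f(w)-\tilde f(Y)\big)^2\quad\text{for all measurable }f,\tilde f .\tag{7}$$
We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information.

**Lemma 1.** *Every finitely supported law $Q$ on $\mathbb R^N$ is a finite mixture of $\delta$-regular laws $Q^\theta$ whose label satisfies $I(w;\theta)\le\delta\,\mathbb E_Q|w|^2$.*

*Proof.* The function $\Psi=h(Y)-\frac12H(w)$ is continuous on the simplex of laws on the support of $Q$. By Carathéodory's theorem and compactness, some finite mixture representing $Q$ minimizes $\mathbb E_\theta\Psi(Q^\theta)$ among all finite mixtures. Comparison with the trivial mixture gives
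$$\tfrac12I(w;\theta)\le I(Y;\theta)\le I(Y;w)\le\tfrac\delta2\,\mathbb E_Q|w|^2 .$$

Now work under one component $Q^\theta$, and let $f$ be centered. For small $t$, split this component equally into the laws $(1+\sigma tf)Q^\theta$ with $\sigma=\pm1$. Minimality gives $I(Y;\sigma)\le\frac12I(w;\sigma)$.

The conditional means of $\sigma$ given $w$ and given $Y$ are $tf(w)$ and $t\,\mathbb E[f|Y]$, respectively. Therefore
$$I(w;\sigma)=\tfrac{t^2}2\mathbb Ef^2+O(t^4),\qquad I(Y;\sigma)=\tfrac{t^2}2\mathbb E\big(\mathbb E[f|Y]^2\big)+O(t^4).$$
Letting $t\to0$ yields $\mathbb E(f-\mathbb E[f|Y])^2\ge\frac12\mathbb Ef^2$, which implies (7). ∎

For tensors, let $\cdot$ and $\|\cdot\|$ denote the entrywise inner product and its norm.

**Lemma 2.** *A $\delta$-regular law has covariance at most $(3/\delta)I$, and its cumulant tensors satisfy*
$$\|\kappa_k\|^2\le N\,((k-1)!)^2\,(3/\delta)^k,\qquad k\ge2 .$$

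*Proof.* Put $\psi(t)=\ln\mathbb Ee^{t^\top w}$. Define the symmetric Appell tensors $P_k(w)$ by
$$e^{t^\top w-\psi(t)}=\sum_{k\ge0}\frac{P_k(w)\cdot t^{\otimes k}}{k!}.$$
They are centered for $k\ge1$, and $P_1=w-\mathbb Ew$. Let $b_k$ be the supremum of $\mathbb E(P_k\cdot T)^2$ over symmetric $T$ with $\|T\|=1$. Thus $b_0=1$.

Define $\tilde P_k(Y)$ in the same way from the generating function
$$e^{t^\top Y-\psi(t)-|t|^2/(2\delta)}=e^{t^\top w-\psi(t)}\;e^{\delta^{-1/2}t^\top Z-|t|^2/(2\delta)} .$$
The last factor generates the Hermite tensors $\mathrm{He}_j(Z)$. For symmetric $T$ we therefore have
$$(\tilde P_k(Y)-P_k(w))\cdot T=\sum_{j=1}^k\binom kj\delta^{-j/2}\,\big(P_{k-j}(w)\otimes\mathrm{He}_j(Z)\big)\cdot T .$$

Hermite tensors of different orders are orthogonal, and $\mathbb E(\mathrm{He}_j\cdot S)^2=j!\,\|S\|^2$ for symmetric $S$. Apply the definition of $b_{k-j}$ to each slice of $T$ obtained by fixing $j$ indices. Then (7) gives
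$$b_k\le2\sum_{j=1}^k\binom kj^2j!\,\delta^{-j}\,b_{k-j}.$$
Since $2(e^{1/3}-1)<1$, induction yields $b_k\le(k!)^2(3/\delta)^k$. The case $k=1$ is the covariance bound.

Finally, $\mathbb E[P_1e^{t^\top w-\psi(t)}]=\nabla\psi(t)-\mathbb Ew$. Comparing coefficients gives $\kappa_k=\mathbb E[P_1\otimes P_{k-1}]$. By Cauchy–Schwarz, each of the $N$ slices of $\kappa_k$ with fixed first index has squared norm at most $b_1b_{k-1}$. ∎

Let $Q_x$ denote the law of $x^\top w$ for fixed $x$ and $w\sim Q$.

**Lemma 3.** *For an incoherent design and fixed $\delta$,*
$$\omega_N(\delta):=\sup_{Q\ \delta\text{-regular}}\mathbb E_x\Gamma(Q_x)\to0 .$$

*Proof.* Take any sequence of $\delta$-regular laws. The $k$-th cumulant of $Q_x$ is $\kappa_k\cdot x^{\otimes k}$. Fix $k\ge3$ and $R>0$. Let $s(x)$ be the sign of this cumulant if $|x|\le R$, and zero otherwise. Then
$$\mathbb E\big[|\kappa_k\cdot x^{\otimes k}|;\,|x|\le R\big]=\kappa_k\cdot\mathbb E[s(x)x^{\otimes k}]\le\|\kappa_k\|\,\big(\mathbb E[s(x)s(x')(x^\top x')^k]\big)^{1/2}.$$
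For every $\varepsilon>0$,
$$N\,\mathbb E[s(x)s(x')(x^\top x')^k]\le\varepsilon^{k-2}B^2+R^{2k}N\Pr(|x^\top x'|>\varepsilon).$$
By Lemma 2, (5) and tightness of $|x|$, every cumulant of $Q_x$ of order at least three tends to zero in probability. The variance is at most $3|x|^2/\delta$, so it is tight.

By the method of moments, $\Gamma$ is arbitrarily small on laws with a given variance bound once sufficiently many higher cumulants are sufficiently small. Hence $\Gamma(Q_x)\to0$ in probability, and also in mean because $\Gamma$ is bounded. ∎

### D. Proof of Theorem 1

*Removing the label.* First let $\pi$ be finitely supported. Apply Lemma 1 to the posterior $Q$ given $j$ data. With $w\sim Q$, generate $n$ fresh data $(x_i',y_i')$ from (1), independently of $\theta$ given $w$. Put $J=I(\theta;y_1'|x_1')$. Pinsker's and Jensen's inequalities give
$$\mathbb E_x\Gamma(Q_x)\le\omega_N(\delta)+\sqrt{2J}.$$
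By data processing and subadditivity of entropy,
$$\delta\,\mathbb E_Q|w|^2\ge I(\theta;y'_{1:n}|x'_{1:n})\ge h(y'_{1:n}|x'_{1:n})-n\,h(y_1'|x_1',\theta).$$
Consequently,
$$J\le\frac\delta n\mathbb E_Q|w|^2+h(y_1'|x_1')-\frac1nh(y'_{1:n}|x'_{1:n}).\tag{8}$$
The right side does not involve the decomposition. We can therefore average it over the data without choosing the decomposition measurably.

*Averaging over the sample size.* Let $h_j=h(y_{j+1}|x_{j+1},D^j)$. By exchangeability, and because conditioning reduces entropy, $h_j$ is nonincreasing. Since $\mathbb E(x^\top w)^2\le BK$, its total decrease is at most $\frac12\ln(1+\beta BK)$.

By the chain rule, the mean of the right side of (8) is at most $\delta KN/n+h_j-h_{j+n}$. Also,
$$\sum_{j\ge0}(h_j-h_{j+n})\le\frac n2\ln(1+\beta BK).$$
Take $n=\lceil\sqrt\delta N\rceil$ and average over $j=M-1$. This gives
$$\mathbb E\Gamma(\lambda_1)\le\omega_N(\delta)+\Big[2K\sqrt\delta+\frac{\sqrt\delta+N^{-1}}A\ln(1+\beta BK)\Big]^{1/2}.\tag{9}$$

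*General priors.* Round the coordinates of $w$ toward zero on finite grids that become finer and wider. The resulting priors converge weakly to $\pi$ and have no larger second moment. For fixed data the likelihood is bounded and continuous, so the marginal likelihoods converge and the posteriors converge weakly. Scheffé's lemma and the continuity of $\Gamma$ extend (9) to $\pi$.

Letting $N\to\infty$ and then $\delta\to0$ proves that $\mathbb E\Gamma(\lambda_1)\to0$ uniformly in $\pi$.

*The residuals.* By (3), $\mathbb E\min\{1,|\hat r_1-r_1|\}=\mathbb E\,e(\lambda_1)$, where
$$e(\lambda)=\int\min\Big\{1,\Big|\frac{\ell_\lambda'(y)}{\ell_\lambda''(y)}-y+\operatorname{mean}(\lambda)\Big|\Big\}\,p_\lambda(y)\,dy .$$
This functional is translation invariant. Consider a sequence of centered laws with variance at most $V$ and $\Gamma\to0$. Every subsequence has a further subsequence converging to a centered Gaussian law. Along it, $\ell'/\ell''\to y$ pointwise and the densities converge in $L^1$, so $e\to0$.

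Thus $e\to0$ uniformly as $\Gamma\to0$ among laws of variance at most $V$. The variance of $\lambda_1$ exceeds $V$ with probability at most $BK/V$, and (6) follows.

The last assertion follows from exchangeability, Markov's inequality over $M$, and
$$|\min(a^2,L)-\min(b^2,L)|\le(L+2\sqrt L)\min(1,|a-b|).\qquad∎$$

## IV. Counterexamples

### A. Poles of the formula

**Lemma 4.** *If $p_{\lambda_*}$ is not log-concave, there are a weak neighborhood of $\lambda_*$ and $c>0$ such that every $\lambda$ in this neighborhood satisfies*
$$\int\min\{(\ell_\lambda'/\ell_\lambda'')^2,L\}\,p_\lambda\,dy\ge c\sqrt L\qquad\text{for all }L\ge1 .$$
*Hence one constant $c$ serves for any weakly compact set of such laws $\lambda_*$.*

*Proof.* Put $\ell=\ell_{\lambda_*}$. Take a maximal interval on which $\ell''\ge0$ and which contains a point where $\ell''>0$. On it, $\ell'$ is strictly increasing.

Since $\ell\to-\infty$ at both ends of $\mathbb R$, this interval is not the whole line, and if it is a half-line then $\ell'$ has no zero on it. If it is bounded, $\ell'$ cannot vanish at both endpoints. In every case there is an endpoint at which $\ell''$ changes sign and $\ell'\ne0$.

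Choose a compact interval around that point on which $\ell'\ne0$ and at whose ends $\ell''$ has opposite signs. For $\lambda$ near $\lambda_*$, the functions $p_\lambda$ and $|\ell'_\lambda|$ are uniformly bounded below there, $|\ell_\lambda'''|$ is uniformly bounded above, and $\ell''_\lambda$ has a zero $y_\lambda$. Thus $|\ell_\lambda'/\ell_\lambda''|\ge c'/|y-y_\lambda|$ on the interval. The minimum in the integrand then equals $L$ on a set of probability at least $c/\sqrt L$. ∎

### B. Designs that are not incoherent

When (5) fails, any law can be approximately planted as a cavity distribution. Let $W_1$ denote the Wasserstein distance.

**Lemma 5.** *In the setting of Theorem 2, let $\lambda_*$ be finitely supported and let $\tau>0$. Along a subsequence there are priors with $\mathbb E|w|^2=O(N)$ for which $\Pr(W_1(\lambda_1,\lambda_*)\le\tau)$ is bounded away from zero.*

*Proof.* We build $w$ from a dictionary of independent inputs. A test input that overlaps one dictionary element then sees essentially one coefficient.

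*Step 1: a recurring overlap.* Pass to a subsequence with $N\Pr(|x^\top x'|>\varepsilon)\ge c_0>0$. Let $u$ be an independent input multiplied by a random sign, and set
$$S=\sum_{\nu=2}^Mx_\nu x_\nu^\top,\qquad a=x_1^\top u,\qquad G=u^\top Su .$$
By (4), $\mathbb E|Su|^2\le(B/N)\,\mathbb E\operatorname{tr}S^2\le B^3(A+A^2)$. Markov's inequality gives
$$N\Pr(|a|>\varepsilon\mid x_1)\le\frac{B|x_1|^2}{\varepsilon^2},\qquad N\Pr(|a|>\varepsilon\mid u,S)\le\frac{B|u|^2}{\varepsilon^2}.\tag{10}$$
By (10), (4) and Cauchy–Schwarz, there is a constant $R$ for which the event
$$\mathcal A=\{|a|>\varepsilon,\ \max(|x_1|,|u|,|Su|)\le R\}$$
has probability at least $c_0/(2N)$.

The measures $N\Pr(\mathcal A,\,(a,G)\in\cdot)$ have mass between $c_0/2$ and $B^2/\varepsilon^2$, and are supported in a fixed compact set. Pass to a weakly convergent subsequence and choose $(a_0,G_0)$ in the support of the limit. Then $a_0\ne0$. For every $t>0$, the event
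$$E_1=\mathcal A\cap\{|a-a_0|<t,\ |G-G_0|<t\}$$
satisfies $\liminf N\Pr(E_1)>0$.

*Step 2: the prior.* Define finitely supported laws
$$\phi(\xi)\propto\lambda_*(\{a_0\xi\})\,e^{\beta G_0\xi^2/2},\qquad q_{G,T}(\xi)\propto\phi(\xi)\,e^{T\xi-\beta G\xi^2/2}.$$
Under $q_{G_0,0}$, the variable $a_0\xi$ has law $\lambda_*$. Moreover,
$$W_1(q_{G,T},q_{G_0,0})\le C_0(|T|+|G-G_0|).$$
Here and below, $C_0$ is a sufficiently large constant independent of $N$, $t$ and the parameter $\eta\in(0,1)$ introduced next.

Let $n=\lfloor\eta N\rfloor$. Let $U=(u_1,\dots,u_n)$ consist of independent copies of $u$, with $u_1=u$. Put
$$w=\sum_{j=1}^n\xi_ju_j,\qquad \xi_j\ \text{i.i.d. with law }\phi .$$
The prior is the law of $w$ given $U$. We keep $U$ random until the last step.

The vector $\zeta=w-\xi_1u$ is independent of $\xi_1$, $u$, $M$, the inputs and the noise. Because of the random signs, $\mathbb E\zeta\zeta^\top\preceq C_0\eta I$.

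*Step 3: the cavity distribution on $E_1$.* Let $\mathcal F$ be generated by $U$, $M$, the inputs and $y_2,\dots,y_M$. Given $\mathcal F$ and $\xi_2,\dots,\xi_n$, the law of $\xi_1$ is $q_{G,T}$, where
$$T=\beta\sum_{\nu\ge2}(x_\nu^\top u)\,y_\nu-\beta\,\zeta^\top Su .$$
The first term is $\mathcal F$-measurable, and $z_1=a\xi_1+\zeta^\top x_1$. By convexity of $W_1$, on $E_1$ we have
$$W_1(\lambda_1,\lambda_*)\le C_0(t+|T|+\Delta),$$
where
$$\Delta=|\zeta^\top Su|+\mathbb E\big[\,|\zeta^\top Su|+|\zeta^\top x_1|\ \big|\ \mathcal F\big].$$
The independence of $\zeta$ gives $\mathbb E[\Delta\mid E_1]\le C_0\sqrt\eta$.

Given $\xi_1,u,M$ and the inputs, $T\sim\mathcal N(\beta G\xi_1,\beta G)$. Since $\xi_1$ is bounded and $0\le G\le R^2$ on $E_1$, the probability $\Pr(|T|\le t\mid E_1)$ has a positive lower bound independent of $N$ and $\eta$.

Take $t=\tau/(3C_0)$ and apply Markov's inequality to $\Delta$. For all sufficiently small $\eta$ and large $N$,
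$$\Pr\big(E_1,\ W_1(\lambda_1,\lambda_*)\le\tau\big)\ge c_1/N,$$
where $c_1>0$ does not depend on $\eta$.

*Step 4: summing over the dictionary.* Define $E_j$ with $u_j$ in place of $u$. The last bound holds for each $j$ by symmetry. By (10), $\Pr(E_i\cap E_j)\le C_0/N^2$ for $i\ne j$. For a small fixed $\eta$, Bonferroni's inequality gives
$$\Pr(W_1(\lambda_1,\lambda_*)\le\tau)\ge c_1n/N-C_0n^2/N^2\ge c_2>0 .$$
Finally, $\mathbb E|w|^2\le C_0N$. By Markov's inequality, some realization of $U$ has both $\mathbb E[|w|^2\mid U]\le2C_0N/c_2$ and conditional success probability at least $c_2/2$. Fix this realization. ∎

*Proof of Theorem 2.* (a) Take $\lambda_*=\frac12(\delta_{-b}+\delta_b)$ with $\beta b^2>1$. Then $\ell''_{\lambda_*}(0)=\beta(\beta b^2-1)>0$. The lower bound follows from (3) and Lemmas 4 and 5. For the upper bound, $r_1$ is the error of a conditional expectation of $y_1$, so $\mathbb Er_1^2\le\mathbb Ey_1^2=O(1)$.

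(b) Let $f(z)=ze^{\beta z^2/2}$. Choose a finite symmetric subset of $(-\beta^{-1/2},\beta^{-1/2})$ on which $f$ agrees with no polynomial of degree at most $k$. Let $\sigma_0$ be uniform on this set. By linear algebra, some signed measure on the set annihilates all those polynomials but not $f$. Adding a small multiple of it to $\sigma_0$ gives a probability law $\sigma_1$ with the same first $k$ moments, and
$$\int f\,d\sigma_1\ne0=\int f\,d\sigma_0 .$$

The two cavity laws proportional to $e^{\beta z^2/2}\sigma_i(dz)$ therefore have different means. At $y=0$ their posteriors are $\sigma_0$ and $\sigma_1$, so $F$ returns the same value for both. It is thus wrong for one of them, which we call $\lambda_*$.

The posterior variance at $(\lambda_*,0)$ is below $\beta^{-1}$. The posterior moments and the true residual are continuous in $(\lambda,y)$ when $\lambda$ carries the metric $W_1$. The error of $F$ and the density $p_\lambda(y)$ are hence bounded away from zero near $(\lambda_*,0)$. Lemma 5 completes the proof. ∎

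### C. Bernoulli–Gaussian model

To prove Theorem 3, we let most of the data tie each of many dense linear combinations of $w$ to a single coordinate. Such a combination then inherits the spike of that coordinate.

*The design.* Choose an integer $d$ with $(1-\rho)^d\le\rho/4$, and put
$$\gamma=\min\Big\{\frac1{d+1},\frac\alpha4\Big\},\qquad p=\frac{\rho\gamma}{16\alpha}\le\frac1{64}.$$
Let $n$ be a power of two in $(\gamma N/2,\gamma N]$, and let $\mathsf H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Split the first $(d+1)n$ coordinates of $w$ into blocks $a,b^1,\dots,b^d\in\mathbb R^n$, and write
$$\bar b=\sum_kb^k,\qquad v=a-\mathsf H\bar b .$$
There are three types of input.

| Type | Probability | $x^\top w$ | Randomness |
|---|---|---|---|
| I | $1-2p$ | $s^\top v/\sqrt{(d+1)n}$ | $s$ uniform on $\{\pm1\}^n$ |
| II | $p$ | $(\mathsf H\bar b)_i/\sqrt d$ | $i$ uniform on $\{1,\dots,n\}$ |
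| III | $p$ | $s^\top w/\sqrt N$ | $s$ uniform on $\{\pm1\}^N$ |

All inputs have unit norm, and $(p/N)I\preceq\mathbb E\,xx^\top\preceq I/n$. Hoeffding's inequality for $\mathsf Hs$ and a union bound give the claim about the entries. Also, $\mathbb Er_1^2\le\mathbb Ey_1^2=\rho+\beta^{-1}$.

It remains to bound $\mathbb E\hat\epsilon^{\,L}$ from below. Condition on $x_1$ being of type II, with index $i$. Let $\mathcal F$ be generated by $i$ and the other $M-1$ data. The constants $c_1,c_2,C_0,\Lambda$ below depend only on $\alpha$ and $\rho$.

*Step 1: the coordinate $a_i$ remains uncertain.* Call a coordinate active if it is nonzero. Select the active coordinates of $a$. For each $j$, also select the first active coordinate among $b^1_j,\dots,b^d_j$, if there is one. The expected number selected is at least $(1+3\rho/4)n$.

Let $V$ be the space of vectors that are supported on the selected coordinates, satisfy $v=0$, and are orthogonal to the inputs of types II and III among $x_2,\dots,x_M$. The expected number of those inputs is at most $2p\alpha N\le\rho n/4$. Hence $\mathbb E\dim V\ge\rho n/2$.

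Every vector in $V$ has $|a|=|\bar b|$, so exactly half of its squared norm lies in the block $a$. The orthogonal projection $\Pi$ onto $V$ therefore satisfies $\sum_{j\le n}\Pi_{jj}=\frac12\dim V$. Averaging over $i$ gives $\mathbb E\Pi_{ii}\ge\rho/4$.

Given $\mathcal F$ and the active set, the active part of $w$ is Gaussian. Its precision matrix is the restriction of $I+\beta\sum_{\nu\ge2}x_\nu x_\nu^\top$ to the active coordinates. Since $V$ is orthogonal to all these inputs, the conditional covariance of $w$ dominates $\Pi$.

Now reveal, in addition to $\mathcal F$, only which coordinates other than $a_i$ are active. Integrating out their Gaussian values gives a likelihood for $a_i$ proportional to $e^{Ta_i-Ga_i^2/2}$. Here $G$ depends only on the inputs and the revealed indicators, and $T\sim\mathcal N(Ga_i,G)$ given these and $a_i$.

If $a_i$ is known to be active, its posterior variance is $1/(1+G)$. The preceding bound therefore says that
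$$\rho\,\mathbb E\frac1{1+G}\ge\frac\rho4 .$$
It follows that $\Pr(G\le7)\ge1/8$. Since $\mathbb E[T^2|G]\le G^2+G$, the event $\mathcal G=\{G\le7,\ |T|\le11\}$ has probability at least $1/16$.

On $\mathcal G$, the posterior with the revealed indicators gives mass at least some $c_1>0$ to each of $\{a_i=0\}$ and $\{|a_i|\ge1\}$. With probability at least $1/32$ we have $\Pr(\mathcal G|\mathcal F)\ge1/32$, and then
$$\Pr(a_i=0\mid\mathcal F)\ge c_2,\qquad\Pr(|a_i|\ge1\mid\mathcal F)\ge c_2,\qquad c_2=c_1/32 .\tag{11}$$

*Step 2: the response $y_1$ reproduces $a_i$.* With probability tending to one, there are at least $2n$ inputs of type I. The smallest singular value of a $2n\times n$ matrix of independent signs, divided by $\sqrt n$, converges in probability to $\sqrt2-1$ [15].

Thus, on an event $\mathcal E$ determined by the inputs and of probability tending to one, least squares gives an $\mathcal F$-measurable estimate $\hat v_i$ of $v_i$ with mean squared error $O(1/\beta)$. Since $(\mathsf H\bar b)_i=a_i-v_i$,
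$$\sqrt d\,y_1+\hat v_i=a_i+\chi,\qquad\mathbb E[\chi^2;\mathcal E]\le C_0/\beta .$$
By Markov's inequality, we can choose $\Lambda$ so that
$$\Pr(|\chi|>\Lambda\beta^{-1/2}\mid\mathcal F)\le c_2/2$$
on $\mathcal E$, outside an event of probability $1/128$. The second moment of $\lambda_1$ has mean $\rho$, so it exceeds $128$ with probability at most $1/128$. For large $N$, also $\Pr(\mathcal E^c)\le1/128$.

*Step 3: the predictive density is not log-concave.* Fix $\beta$ with $\sqrt\beta>16\Lambda/c_2^2$. In particular, $\Lambda\beta^{-1/2}<1/4$. Let $\mathcal K$ be the set of laws $\lambda$ with second moment at most $128$ for which $y\sim p_\lambda$ satisfies, for some real $t$,
$$\Pr\big(|\sqrt d\,y-t|\le\Lambda\beta^{-1/2}\big)\ge\frac{c_2}2,\qquad\Pr\big(|\sqrt d\,y-t|\ge\tfrac34\big)\ge\frac{c_2}2 .$$
By (11) and Step 2, $\lambda_1\in\mathcal K$ with probability at least $1/128$, taking $t=-\hat v_i$.

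The set $\mathcal K$ does not depend on $N$ and is weakly compact. Indeed, the moment bound gives tightness and bounds $t$, and the two inequalities pass to limits by $L^1$ convergence of the densities.

For $\lambda\in\mathcal K$, the density of $\sqrt d\,y$ has maximum at least $c_2\sqrt\beta/(4\Lambda)$. Its standard deviation is at least $c_2/4$, because it gives mass at least $c_2/2$ to each of two sets at distance at least $1/2$. The product of these two bounds exceeds one. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [16, Lemma 5.5], so $p_\lambda$ is not log-concave.

Type II has probability $p>0$. Applying Lemma 4 to $\mathcal K$ proves Theorem 3. ∎

## V. Summary and discussion

For well-specified regression with inputs satisfying (4), incoherence is necessary and sufficient for formula (2) to reproduce the LOO residuals for all priors in the sense of (6). Without it, no fixed continuous rule in the response and finitely many posterior moments of the fitted value works for all priors. Small entries and a well-conditioned covariance do not replace the condition, even for the Bernoulli–Gaussian prior.

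Two limitations remain. First, the results concern the exact posterior mean and covariance under the correct model. They do not bound the additional error of the EC approximation, and Theorem 1 does not cover mismatched hyper-parameters.

Second, Theorem 1 gives no rate and allows exceptional sample sizes. Some exceptions are unavoidable: for $M=1$, inputs $\mathcal N(0,I/N)$ and $w=\pm(1,\dots,1)$, the cavity distribution has two atoms at a distance of order one. We do not know whether exceptions can occur when $M/N$ stays bounded away from zero.
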